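\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\A}{\mathcal A}
\newcommand{\Lab}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Ex}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE Conditional Hardness of Low-Rank and Joint-Sparse Recovery\\ under the Restricted Isometry Property, Even for a Fixed Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank matrices, and joint-sparse matrices, can be recovered in polynomial time from any sampling operator with the corresponding restricted isometry property (RIP). We show that, under complexity assumptions, this fails for matrices that have both structures, even for rank one signals and noiseless measurements. Our main tool turns any $0/1$ linear system whose public variables determine its secret variables into an RIP operator. The measurements of certain signals then depend only on the public variables, while any weak estimate of these signals reveals the secret ones.

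Two lower bounds follow. First, under the randomized exponential time hypothesis, no polynomial-time decoder works for all RIP operators. This holds even if the RIP constant is $1/R$ at $R$ times the rank and sparsity of the signal, where $R=2^{(\log N)^{\alpha}}$, $N$ is the input length and $\alpha<1/2$. Second, suppose that for some $c>2/3$ there are injective functions with circuits of size $S$ that circuits of size $2^{S^c}$ cannot invert with probability $2^{-S^c}$. Then there are \emph{fixed} RIP operators on which every polynomial-size circuit fails for almost all signals from a suitable distribution, so that unlimited preprocessing of the operator does not help. For any fixed RIP constant, both bounds hold with $O(k\log(n_1/k)+k+n_2)$ measurements of an $n_1\times n_2$ signal with $k$ nonzero rows. The hard operators are specially constructed, and our results do not cover Gaussian ones.
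\end{abstract}

\section{Introduction}

Let $X$ be an $n_1\times n_2$ matrix of rank at most $r$ with at most $k$ nonzero rows. Golbabaee and Vandergheynst \cite{GV} proposed this \emph{low-rank and joint-sparse} model for compressed sensing (CS) of multichannel data, and introduced a restricted isometry property (RIP) adapted to it. They showed that a subgaussian operator $\A$ with
\begin{equation}\label{eq:bound}
m\gtrsim k\log(n_1/k)+kr+n_2r
\end{equation}
measurements has this property, so that $y=\A(X)$ determines $X$. For either structure alone, the RIP also makes recovery fast. Three questions arise for the two structures together:
\begin{itemize}
\item Is there a polynomial-time decoder, convex or not, that works for every operator with this RIP?
\item If not, does it help to ask for a much smaller RIP constant at a much higher rank and sparsity?
\item Does it help to fix the operator, tailor the decoder to it, and ask for success only on typical signals?
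\end{itemize}
A positive answer to the first question is stated in \cite{GV}, but its proof contains an error (see Section~\ref{sec:prior}).

We give negative answers, each under a complexity assumption. The first two use the randomized exponential time hypothesis (ETH), and they cover a strengthening of the RIP by any factor $2^{(\log N)^\alpha}$ with $\alpha<1/2$, where $N$ is the input length. The third uses sufficiently strong injective one-way functions. All three come from one unconditional construction, Theorem~\ref{th:main}, which embeds an injective Boolean computation in an RIP operator.

\subsection{Consequences for Multichannel Signal CS}
In a sensor network or a hyperspectral camera the sampling operator is built once and used many times. One may therefore spend a long time designing a decoder for it, for example by training a network. A hardness result in which the operator is part of the input does not exclude such a decoder. Theorem~\ref{th:fixed} does, under its assumption: for some RIP operators no small decoding circuit exists, however it is found. A guarantee of efficient recovery must then use more about the operator than this RIP, or more about the signal than its rank and sparsity.

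\subsection{Compressive Sparse PCA}
Our hard signals have a single principal component with sparse loadings, so they are the simplest instances of the compressive sparse principal component analysis (PCA) proposed in \cite{GV}. That paper also suggests sparse positive semidefinite matrices as a further model, and Foucart \emph{et al.} \cite{FGJR} ask for an efficient decoder for symmetric low-rank and bisparse matrices that is not tied to a special type of measurements. Corollary~\ref{cor} shows that, under the same assumptions, the RIP does not suffice there either.

\subsection{Paper Organization}
Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:problem} defines the recovery problem and the assumptions. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\subsection{Notations}
A matrix is \emph{$k$-joint-sparse} if it has at most $k$ nonzero rows. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $[n]=\{1,\dots,n\}$. Logarithms are to base two. Inputs and outputs of algorithms are rational numbers in binary, and an operator is given by its matrix. Circuits are Boolean.

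\section{Compressed Sensing with Two Structures}\label{sec:prior}

\subsubsection{One Structure at a Time}
If $\A$ is nearly isometric on all $O(k)$-joint-sparse matrices, then $\ell_2/\ell_1$ minimization recovers $X$ \cite{EM}. If it is nearly isometric on all matrices of rank $O(r)$, then nuclear norm minimization does \cite{RFP,CP}. These conditions require $m\gtrsim kn_2$ and $m\gtrsim r(n_1+n_2)$ respectively.

\subsubsection{Joint Convex Regularization}
Theorem 2 of \cite{GV} states that a combination of the two norms succeeds under the weaker RIP of Definition~\ref{def:rip}. Its proof bounds the sum of the nuclear norms of disjoint row blocks of a matrix by the nuclear norm of the whole matrix, and this fails already for the column $(1,1)^\top$. The statement itself conflicts with the result of Oymak \emph{et al.} \cite{OJFEH}: on suitable signals such combinations need, up to a constant, as many Gaussian measurements as the better norm alone. The bound \eqref{eq:bound} for the RIP is not affected. The result of \cite{OJFEH} concerns one family of programs and leaves other decoders open.

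\subsubsection{Non-Convex Methods and Nested Sampling}
Sparse power factorization \cite{LWB}, Riemannian thresholding \cite{EKPU} and reweighted least squares \cite{KM} converge under the RIP from a good starting point. At the rate \eqref{eq:bound}, such a point is efficiently available for signals with a dominant row \cite{LWB}. Iterative thresholding would converge globally if projections onto the model could be approximated well enough \cite{HIS,FGJR}. Operators of a special nested form allow efficient recovery near the rate \eqref{eq:bound} \cite{BR,FGJR}, so the difficulty depends on the operator.

\subsubsection{Hardness Results}
Sparse PCA, which is the projection problem for $r=1$, is hard to approximate within any constant under the small-set expansion hypothesis \cite{CPR}. This obstructs one algorithmic route, but a decoder only meets inputs that are exact measurements of a structured signal. Average-case lower bounds are known for sparse PCA and related noisy models \cite{BeRi,BB}. Certifying the RIP is NP-hard \cite{BDMS,Weed}, whereas here the RIP is promised. A recent lower bound for sparse least squares \cite{LMW} concerns large restricted condition numbers, whereas ours tend to one.

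\subsubsection{Origin of the Tools}
We borrow several ideas. Harrow and Montanaro \cite{HM} and Barak \emph{et al.} \cite{BBHKSZ} obtained quasi-polynomial lower bounds for Euclidean optimization problems by storing an assignment in a unit vector. Our vectors are indicators of subspaces, and our projectors are the checks of a Calderbank--Shor--Steane code \cite{CS,St}. The polynomial test follows the Merlin--Arthur protocol of Aaronson and Wigderson \cite{AW}, and the graph of compatible labels follows \cite{FGLSS}. The additional work here is to make every test robust enough for the RIP, and to produce exact measurements of a signal that the reduction does not know.

\section{The Recovery Problem and the Assumptions}\label{sec:problem}

\begin{definition}[\cite{GV}]\label{def:rip}
The RIP constant $\delta_{r,k}$ of a linear map $\A:\Rbb^{n_1\times n_2}\to\Rbb^m$ is the least $\delta$ such that
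\[
\big|\,\|\A(X)\|^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2
\]
for all $k$-joint-sparse $X$ of rank at most $r$.
\end{definition}

Our signals have rank one. We make the task easier for the decoder in two ways, both governed by an integer $R\ge2$. The operator satisfies
\begin{equation}\label{eq:promise}
\delta_{R,Rk}\le 1/R ,
\end{equation}
and the decoder need only return a matrix $\widehat X\neq0$ that is \emph{$R$-correlated} with $X$, meaning that
\[
\langle\widehat X,X\rangle\ge\|\widehat X\|_F\|X\|_F/R .
\]
For $R=8$, \eqref{eq:promise} already implies the hypothesis $\delta_{6,2k}<1/7$ of \cite{GV}. Any estimate with relative error at most $1/2$ is $R$-correlated with $X$.

\begin{definition}
A \emph{system} of size $n$ is a list of at most $n^2$ affine equations, with integer coefficients of absolute value at most $n^2$, in a \emph{public} vector $p\in\{0,1\}^n$ and a \emph{secret} vector $s\in\{0,1\}^n$. It is \emph{unambiguous} if for every $p$ there is at most one $s$ such that $(p,s)$ is a solution.
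\end{definition}

Our first assumption is the \emph{randomized ETH}: for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. The second is the existence of hard systems in the following sense.

\begin{definition}
Consider unambiguous systems of infinitely many sizes $n$, each with a probability distribution on its solutions. The family is \emph{$c$-hard} if, for all large $n$, no circuit of size $2^{n^c}$ computes $s$ from $p$ with probability at least $2^{-n^c}$.
\end{definition}

We will need $c>2/3$. Here are two sources of such families.
\begin{itemize}
\item \emph{Injective one-way functions.} A bit $x_3$ is the NAND of $x_1$ and $x_2$ exactly when $x_1+x_2+2x_3=2+x_4$ for some bit $x_4$, which is then unique. So an injective function with a circuit of size $S$ gives an unambiguous system of size $O(S)$, in which $p$ is the output and $s$ lists the input, the gate values and the slack bits. If circuits of size $2^{S^{c'}}$ cannot invert the function with probability $2^{-S^{c'}}$, the family is $c$-hard for every $c<c'$.
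\item \emph{Syndrome decoding.} Let $B$ be a parity-check matrix of a binary code of length $\nu$ and minimum distance greater than $2\omega$. The integer equations $Bx-2x'=p$ and $\sum_ix_i=\omega$, with $x'$ written in binary, form an unambiguous system of size $O(\nu\log\nu)$. For random codes of constant rate and $\omega$ proportional to $\nu$, the known decoding algorithms take time $2^{\Omega(\nu)}$. If this is necessary for circuits that succeed with probability $2^{-o(\nu)}$, the family is $c$-hard for every $c<1$.
\end{itemize}

\section{Theoretical Results}\label{sec:results}

Throughout, $R_\alpha(N)=2^{\lceil(\log N)^\alpha\rceil}$. For $\alpha>0$ this grows faster than every power of $\log N$.

\subsection{From Systems to Sampling Operators}

\begin{theorem}\label{th:main}
Fix $0<\alpha<1/2$ and $2/(3-2\alpha)<\lambda<1$. For large $n$ put $N=2^{n^\lambda}$ and $R=R_\alpha(N)$. There is a randomized algorithm that, given a system of size $n$, outputs in time $N$ an integer $k$ and a rational operator $\A$. If the system is unambiguous, then with probability at least $1-2^{-n}$ the following hold.
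\begin{enumerate}[(a)]
\item $\A$ satisfies $\delta_{R,Rk}\le1/R$.
\item Every solution $(p,s)$ has an associated rank one, $k$-joint-sparse matrix $X_{p,s}$ of unit Frobenius norm such that $\A(X_{p,s})=y(p)$. The vector $y(p)$ can be computed from $p$ alone in time $N$.
\item From $p$ and any $\widehat X$ that is $R$-correlated with $X_{p,s}$, one can compute $s$ in time polynomial in $N$ and the length of $\widehat X$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. The important point is that one operator serves all solutions. There may be $2^n$ of them, which is more than any polynomial in $N$.

\subsection{Main Lower Bounds}

\begin{theorem}\label{th:eth}
Assume the randomized ETH, and let $0<\alpha<1/2$ and $1<\beta<3/2-\alpha$. No randomized algorithm solves the following problem in time $2^{(\log N)^\beta}$ with probability $2/3$. The input $(\A,y,k)$ has length $N$. It is promised that \eqref{eq:promise} holds with $R=R_\alpha(N)$, and that $y=\A(X)$ for a rank one, $k$-joint-sparse $X$. The output must be $R$-correlated with $X$.
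\end{theorem}

\begin{theorem}\label{th:fixed}
Assume that a $c$-hard family exists for some $2/3<c\le1$, and let $\alpha>0$ and $1<\beta<c(3/2-\alpha)$. Then for arbitrarily large $N$ there are an operator $\A$ of description length at most $N$, an integer $k$, and a distribution on rank one, $k$-joint-sparse matrices $X$ with the following properties.
\begin{enumerate}[(a)]
\item $\A$ satisfies \eqref{eq:promise} with $R=R_\alpha(N)$.
\item Every circuit of size $2^{(\log N)^\beta}$, which may depend on $\A$ in any way, maps $\A(X)$ to a matrix $R$-correlated with $X$ with probability less than $2^{-(\log N)^\beta}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under their respective assumptions, Theorems~\ref{th:eth} and \ref{th:fixed} remain true after either of the following changes.
\begin{enumerate}[(a)]
\item $R$ is any fixed constant, and the operator has $m\le C_R\,(k\log(n_1/k)+k+n_2)$ measurements.
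\item The signal is $X=uu^\top$ for a $k$-sparse vector $u$, and the RIP constant is at most $1/R$ on square matrices of rank at most $R$ with at most $Rk$ nonzero rows and $Rk$ nonzero columns.
\end{enumerate}
\end{corollary}

Since $\beta>1$, these bounds exclude polynomial time and polynomial size. Part (a) of the corollary places the hard operators at the rate \eqref{eq:bound}. Some form of one-wayness is to be expected in Theorem~\ref{th:fixed}, because its conclusion exhibits an injective map, $X\mapsto\A(X)$, that is easy to evaluate and hard to invert.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

The rows of the signal will be grouped in blocks. Each block is indexed by a \emph{label}, which is a claimed answer to one of $T$ random queries about a solution. The signal of a solution occupies the $T$ blocks of its true answers. We first define the labels, then attach a projector to each, and finally assemble the operator.

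Put $t=\lceil n^{\alpha\lambda}\rceil$, so that $R=2^t$, and let $T=R^{16}$. We take $n$ large, so $R$ exceeds any fixed power of $n$. The condition on $\lambda$ says that $\frac23(1+\alpha\lambda)<\lambda$. Fix an integer $\mu\ge2$ with $\frac23(1+\alpha\lambda)+\frac1{2\mu}<\lambda$. Let $d$ be the least even integer with $d^\mu\ge(nt)^{1/3}$, and put
\[
\kappa=d^\mu,\qquad H=\lceil n/\kappa\rceil,\qquad K=d\,(nt)^{2/3}\log n .
\]
Since $\alpha\lambda<1/2$, we have $\kappa\le H$ and $d=O(n^{1/(2\mu)})$, and so $K=o(n^\lambda)$. Implied constants depend only on $\alpha$ and $\lambda$. Every object below will be computable in time $2^{O(K)}\le N$. Finally, let $Q=\kappa HT^{2d\mu}$ and let $q$ be the least prime above $2\kappa H^2Q^2$. Then $q\ge T^{16}$ and $\log q=O(dt)$.

\subsubsection{Queries and Labels}
Store $p$ and $s$ in $H\times\kappa$ matrices $W_0$ and $W_1$, with columns indexed by the grid $\Omega=\{0,\dots,d-1\}^\mu$. Add equations that set the unused entries to zero. Let $W$ be $W_0$ stacked on $W_1$. Let $\mathcal P(W)$ be the sum of the squared residuals of all equations, plus $\sum_{i,j}(W_{ij}^2-W_{ij})^2$. The real zeros of $\mathcal P$ are exactly the solutions.

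Each monomial of $\mathcal P$ involves at most two entries of $W$. Hence
\[
\mathcal P(W)=\sum_{j,j'\in\Omega}g_{jj'}(We_j,We_{j'})
\]
for integer polynomials $g_{jj'}$ of degree at most four with coefficients $n^{O(1)}$.

Let $\Lambda(\theta)=(\Lambda_j(\theta))_{j\in\Omega}$ be the Lagrange basis of $\Omega$. Thus $\Lambda(j)=e_j$, and $\Lambda_j$ has degree less than $d$ in each of its $\mu$ variables. A univariate polynomial of degree less than $d$ that is integral at $d$ consecutive integers is integral at all integers. So $\Lambda(\theta)$ is an integer vector for integer $\theta$. Its entries are at most $\Delta^{d\mu}$ in absolute value when $\theta\in[0,\Delta]^\mu$ and $\Delta\ge d$. Define
\begin{align*}
g(\theta,\theta',x,x')&=\sum_{j,j'}\Lambda_j(\theta)\Lambda_{j'}(\theta')\,g_{jj'}(x,x'),\\
h_W(\theta,\theta')&=g\big(\theta,\theta',W\Lambda(\theta),W\Lambda(\theta')\big).
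\end{align*}
The polynomial $h_W$ has degree less than $5d$ in each variable, and
\begin{equation}\label{eq:sumcheck}
\sum_{j,j'\in\Omega}h_W(j,j')=\mathcal P(W).
\end{equation}

A \emph{summary} is a triple $\pi=(G_0,G_1,h)$ of the following kind. The matrices $G_0,G_1$ lie in $\{0,\dots,H\}^{\kappa\times\kappa}$. The polynomial $h(\theta,\theta')$ has degree less than $5d$ in each variable and satisfies $\sum_{j,j'\in\Omega}h(j,j')=0$. Its values on $\{0,\dots,5d-1\}^{2\mu}$, which determine it, are integers of absolute value at most $n^{C_0d}$. For a large enough constant $C_0$, every solution $W$ has the summary
\[
\pi^W=(W_0^\top W_0,\;W_1^\top W_1,\;h_W).
\]
The set $\Pi$ of all summaries satisfies $\log|\Pi|=O(\kappa^2d\log n)=O(K)$.

For each $\sigma\in[T]$ draw a \emph{query} $(\theta_\sigma,\theta'_\sigma,b_\sigma)$ uniformly and independently from $[T^2]^\mu\times[T^2]^\mu\times[T^2]^H$. Put $a_\sigma=\Lambda(\theta_\sigma)$ and $a'_\sigma=\Lambda(\theta'_\sigma)$.

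\begin{lemma}\label{lem:generic}
With probability at least $1-2^{-R/2}$ the following holds over both $\Fq$ and $\Qbb$. No nonzero polynomial in $(\theta,\theta')$ of degree less than $5d$ in each variable, and no nonzero linear form in $b$, vanishes at $R$ of the queries. In particular, over either field, any $R$ of the $a_\sigma$ span a space of dimension $\kappa$, and any $R$ of the $b_\sigma$ span a space of dimension $H$.
\end{lemma}

\begin{proof}
Over $\Fq$ there are $2^{n^{O(1)}}$ such polynomials and forms. By the Schwartz--Zippel lemma, each vanishes at a given query with probability at most $10\mu d/T^2\le1/(2T)$. It therefore vanishes at some $R$ queries with probability at most $T^R(2T)^{-R}=2^{-R}$, and a union bound applies. A nonzero rational polynomial can be scaled to have coprime integer coefficients and then reduced modulo $q$, which gives the claim over $\Qbb$. The last statement follows because the $\Lambda_j$ are linearly independent over both fields.
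\end{proof}

We assume this event from now on. An \emph{answer} to query $\sigma$ is a tuple $o=(x,x',\bar a,\bar x)$ of integer vectors with entries at most $Q$ in absolute value, where $\bar a$ has length $\kappa$ and the others have length $H$. The \emph{true answer} of a matrix $W_i\in\{0,1\}^{H\times\kappa}$ is
\[
(W_ia_\sigma,\;W_ia'_\sigma,\;W_i^\top b_\sigma,\;W_iW_i^\top b_\sigma).
\]
Given a matrix $G$ from a summary, an answer defines two lists of vectors in $\mathbb Z^{\kappa+H}$:
\begin{align*}
U(o)&=\{(a_\sigma,x),\ (a'_\sigma,x'),\ (\bar a,\bar x)\},\\
V(o)&=\{(-Ga_\sigma,x),\ (-Ga'_\sigma,x'),\ (-G\bar a,\bar x),\ (-\bar a,b_\sigma)\}.
\end{align*}
For the true answer and $G=W_i^\top W_i$, the vectors of $U(o)$ lie in the graph $\{(a,W_ia)\}$ and those of $V(o)$ are orthogonal to it.

A \emph{label} is a tuple $\ell=(\sigma,\pi,o_0,o_1)$, where $\pi=(G_0,G_1,h)$ is a summary and $o_0,o_1$ are answers to $\sigma$, subject to two tests:
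\begin{itemize}
\item $U(o_i)\perp V(o_i)$ for $i=0,1$, where $V(o_i)$ is formed with $G_i$;
\item $g(\theta_\sigma,\theta'_\sigma,x,x')=h(\theta_\sigma,\theta'_\sigma)$, where $x$ and $x'$ stack the corresponding parts of $o_0$ and $o_1$.
\end{itemize}
Two labels $(\sigma,\pi,o_0,o_1)$ and $(\tilde\sigma,\tilde\pi,\tilde o_0,\tilde o_1)$ are \emph{compatible} if $\pi=\tilde\pi$ and
\[
U(o_i)\perp V(\tilde o_i),\qquad U(\tilde o_i)\perp V(o_i)\qquad(i=0,1).
\]
The set $\Lab$ of labels satisfies $\log|\Lab|=O(K+Hdt)=O(K)$. For a solution $W$, let $\Lab_W$ consist of the $T$ labels formed from $\pi^W$ and the true answers. They are pairwise compatible. If $\Lab$ is empty there is no solution, and we output any isometry.

\begin{lemma}\label{lem:binding}
(a) Distinct labels with the same query are incompatible. (b) Every set of at least $R$ pairwise compatible labels is contained in $\Lab_W$ for some solution $W$.
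\end{lemma}

\begin{proof}
Take pairwise compatible labels, with common summary $(G_0,G_1,h)$, and fix $i\in\{0,1\}$. If $(a,x)$ and $(\tilde a,\tilde x)$ occur in their lists $U(o_i)$, then $(-G_i\tilde a,\tilde x)$ occurs in one of their lists $V(o_i)$. Hence
\begin{equation}\label{eq:gram}
\langle x,\tilde x\rangle=a^\top G_i\tilde a .
\end{equation}
By bilinearity, \eqref{eq:gram} holds on the rational span $\mathcal U$ of all these vectors. If $(0,x)\in\mathcal U$, then $\|x\|^2=0$. So $\mathcal U$ is the graph of a linear map $W_i$ defined on a subspace of $\Qbb^\kappa$.

(a) Let $(x,x',\bar a_1,\bar x_1)$ and $(\tilde x,\tilde x',\bar a_2,\bar x_2)$ be the $i$th answers of two compatible labels with the same query $\sigma$. Since $\mathcal U$ is a graph, $x=\tilde x$ and $x'=\tilde x'$. The vector $(\bar a_1,\bar x_1)$ is orthogonal to both $(-\bar a_1,b_\sigma)$ and $(-\bar a_2,b_\sigma)$, so $\langle\bar a_1,\bar a_1-\bar a_2\rangle=0$. Likewise $\langle\bar a_2,\bar a_1-\bar a_2\rangle=0$. Thus $\bar a_1=\bar a_2$, and then $\bar x_1=\bar x_2$. The two labels coincide.

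(b) By (a) the labels have distinct queries. By Lemma~\ref{lem:generic}, $W_i$ is defined on all of $\Qbb^\kappa$, and \eqref{eq:gram} gives $G_i=W_i^\top W_i$. Since $(-\bar a,b_\sigma)$ is orthogonal to the graph, $\bar a=W_i^\top b_\sigma$. So every answer is the true answer of the rational matrix $W_i$. By the second test, $h_W-h$ vanishes at $R$ queries, and so $h_W=h$. Now \eqref{eq:sumcheck} gives $\mathcal P(W)=0$.
\end{proof}

\subsubsection{Projectors}
Consider the space of real functions on $\Fq^{\kappa+H}$, of dimension $D_0=q^{\kappa+H}$. For an answer $o$ occurring in a label, let $U$ and $V$ be the spans of $U(o)$ and $V(o)$ modulo $q$. Let $P(o)$ be the operator that averages a function over the cosets of $U$ and multiplies it by the indicator of $V^\perp$. As $U\subseteq V^\perp$, these two steps commute. So $P(o)$ is the orthogonal projector onto the $U$-invariant functions supported on $V^\perp$.

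Put $D_1=D_0|\Pi|$ and $D=D_0D_1$. For $\ell=(\sigma,\pi,o_0,o_1)$ define
\[
P_\ell=P(o_0)\otimes P(o_1)\otimes e_\pi e_\pi^\top\qquad\text{on }\Rbb^{D_0}\otimes\Rbb^{D_1}=\Rbb^D .
\]
Let $\psi(W_i)$ be $q^{-\kappa/2}$ times the indicator of the graph $\{(a,W_ia):a\in\Fq^\kappa\}$. This is a unit vector, and it is rational because $\kappa$ is even. For a solution $W$ put
\[
f^W=\psi(W_0),\qquad v^W=\psi(W_1)\otimes e_{\pi^W},\qquad\Psi^W=f^W\otimes v^W .
\]
Since the system is unambiguous, distinct solutions have distinct public parts. Their graphs then meet in a proper subspace, and so
\begin{equation}\label{eq:public}
0\le\langle f^W,f^{W'}\rangle\le1/q\qquad(W\ne W').
\end{equation}
Apart from the bound $2^n$ on the number of solutions, this is the only use of unambiguity in the proof of the RIP.

\begin{lemma}\label{lem:proj}
(a) If $\ell,\ell'$ are compatible, then $P_\ell$ and $P_{\ell'}$ commute. Otherwise $\|P_\ell P_{\ell'}\|\le q^{-1/2}$.
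(b) For a solution $W$, each $P_\ell$ with $\ell\in\Lab_W$ fixes $\Psi^W$, and
\[
\sum_{\ell\in\Lab_W}P_\ell\preceq T\,\Psi^W(\Psi^W)^\top+R\,I .
\]
\end{lemma}

\begin{proof}
(a) For compatible labels, all the averaging and multiplication operators involved commute. For labels with different summaries the product is zero. In the remaining case, for some $i$ and possibly after exchanging the labels, a vector $\xi\in U(o_i)$ has nonzero inner product with a vector of $V(\tilde o_i)$. This integer is at most $2\kappa H^2Q^2<q$ in absolute value, so it is nonzero modulo $q$. Each line in direction $\xi$ therefore meets $\tilde V^\perp$ in at most one of its $q$ points. A function in the range of $P(o_i)$ is constant on these lines, so at most a fraction $1/q$ of its squared norm lies on $\tilde V^\perp$. Thus $\|P(\tilde o_i)P(o_i)\|\le q^{-1/2}$.

(b) Let $L$ be the graph of $W_i$ modulo $q$. True answers satisfy $U\subseteq L\subseteq V^\perp$, so their projectors fix $\psi(W_i)$. By Lemma~\ref{lem:generic}, for any $R$ queries the spaces $U$ span $L$ and the spaces $V$ span $L^\perp=\{(-W_i^\top b,b)\}$. A function fixed by the $R$ projectors is then $L$-invariant and supported on $L$, so it is a multiple of $\psi(W_i)$. Hence the product of any $R$ of the commuting projectors $P_\ell$, $\ell\in\Lab_W$, equals $\Psi^W(\Psi^W)^\top$. In a common eigenbasis containing $\Psi^W$, every other basis vector is fixed by fewer than $R$ of them.
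\end{proof}

The next lemma says that a weighted sum of few projectors can be large only along the vectors of a few solutions.

\begin{lemma}\label{lem:list}
Let $w_\ell\in[0,1]$ satisfy $\sum_\ell w_\ell\le R^2T$. Then there is a set $\mathcal W$ of at most $R^8$ solutions such that
\[
\frac1T\sum_\ell w_\ell P_\ell\preceq\sum_{W\in\mathcal W}\Psi^W(\Psi^W)^\top+3R^{-6}I .
\]
\end{lemma}

\begin{proof}
For $\Sc\subseteq\Lab$ write $\Sigma_\Sc=\sum_{\ell\in\Sc}P_\ell$, and let $\omega(\Sc)$ be the largest size of a pairwise compatible subset of $\Sc$. We claim that
\begin{equation}\label{eq:clique}
\|\Sigma_\Sc\|\le\omega(\Sc)+|\Sc|^2q^{-1/2}.
\end{equation}
This is clear for the empty set. Otherwise pick $\ell\in\Sc$, and put $P=P_\ell$ and $P^\perp=I-P$. Split $\Sc\setminus\{\ell\}$ into the set $\mathcal C$ of labels compatible with $\ell$ and the rest $\mathcal I$. Since $\Sigma_{\mathcal C}$ commutes with $P$,
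\[
\Sigma_\Sc=P(I+\Sigma_{\mathcal C})P+P^\perp\Sigma_{\Sc\setminus\{\ell\}}P^\perp+\big(P\Sigma_{\mathcal I}+P^\perp\Sigma_{\mathcal I}P\big).
\]
The first two terms act on orthogonal subspaces, and $\omega(\mathcal C)\le\omega(\Sc)-1$. By induction their sum has norm at most $\omega(\Sc)+(|\Sc|-1)^2q^{-1/2}$. The last term has norm at most $2(|\Sc|-1)q^{-1/2}$ by Lemma~\ref{lem:proj}(a). This proves \eqref{eq:clique}.

Now build $\mathcal W$ greedily. While some $\Lab_W$ has total weight at least $R^{10}$, add $W$ to $\mathcal W$ and set the weights on $\Lab_W$ to zero. The initial total is at most $R^{18}$, so $|\mathcal W|\le R^8$. Call the remaining weights $w'_\ell$.

Let $\Sc$ contain each label $\ell$ independently with probability $w'_\ell$. Then $\Ex|\Sc|^2\le2R^4T^2$, and $\Ex\exp|\Sc\cap\Lab_W|\le\exp(2R^{10})$ for every solution $W$. There are at most $2^n$ solutions, so Jensen's inequality gives $\Ex\max_W|\Sc\cap\Lab_W|\le n+2R^{10}$. By Lemma~\ref{lem:binding}(b), $\omega(\Sc)\le R+\max_W|\Sc\cap\Lab_W|$. Therefore \eqref{eq:clique} and $q\ge T^{16}$ give
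\[
\Big\|\sum_\ell w'_\ell P_\ell\Big\|\le\Ex\|\Sigma_\Sc\|\le R+n+2R^{10}+1 .
\]
By Lemma~\ref{lem:proj}(b), the removed weights contribute at most $T\sum_{W\in\mathcal W}\Psi^W(\Psi^W)^\top+R^9I$. Add the two bounds and divide by $T=R^{16}$.
\end{proof}

\subsubsection{The Sampling Operator}
The RIP concerns sets of rows, which may take a small part of very many blocks. We therefore spread each block by an isometry. For a matrix $E$, write $E_\Sc$ for the submatrix with rows in $\Sc$.

\begin{lemma}\label{lem:spread}
In time $2^{O(K)}$ one can sample a rational $D'\times D$ matrix $E$ with $E^\top E=I$ such that, with probability at least $1-2e^{-D}$, all $\Sc\subseteq[D']$ satisfy
\[
\|E_\Sc\|^2\le C_1\Big(\frac1{|\Lab|}+\frac{n|\Sc|}{D'}\Big).
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\bar D$ and $J$ be the least powers of four with $\bar D\ge D$ and $J\ge|\Lab|D$, and let $D'=J\bar D$. Let $B$ consist of $D$ columns of a $\pm1$ Hadamard matrix of order $\bar D$, and let $\Xi$ be a $J\times D$ matrix of independent random signs. Row $(j,i)$ of $E$ is $(D')^{-1/2}$ times the entrywise product of row $j$ of $\Xi$ and row $i$ of $B$. The columns of $E$ are orthonormal because those of $B$ are orthogonal.

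An $l\times D$ matrix of independent random signs has norm $O(\sqrt l+\sqrt D+\tau)$ with probability at least $1-2e^{-\tau^2}$ \cite[Theorem 4.4.5]{Ver}. Take $\tau^2=D+2l\ln J$ and a union bound over the at most $J^l$ sets of each size $l$. This gives $\|\Xi_{\Sc'}\|^2\le C_1(D+|\Sc'|\ln J)$ for all $\Sc'\subseteq[J]$, with the stated probability.

For fixed $i$, the rows $(j,i)$ of $E$ form $(D')^{-1/2}\Xi$ up to column signs. Summing over the $\bar D$ values of $i$ gives $\|E_\Sc\|^2\le C_1(D/J+|\Sc|\ln J/D')$. Finally, $\ln J=O(K)\le n$.
\end{proof}

We assume this event too. Put $n_1=|\Lab|D'$, $n_2=D_1$ and $k=TD'$. Write $u\in\Rbb^{n_1}$ as $(u_\ell)_{\ell\in\Lab}$ with $u_\ell\in\Rbb^{D'}$, and define
\[
\phi_\ell=P_\ell E^\top u_\ell,\qquad
\phi_\sigma=\sum_{\ell\text{ with query }\sigma}\phi_\ell,\qquad
\bar\phi=\frac1T\sum_\sigma\phi_\sigma .
\]
These give two linear maps,
\[
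\Phi u=\Big((u_\ell-E\phi_\ell)_{\ell\in\Lab},\ (\phi_\sigma-\bar\phi)_{\sigma\in[T]}\Big),\qquad Zu=\sqrt T\,\bar\phi .
\]
View $Zu$ as a $D_0\times D_1$ matrix, and let $Z_ju\in\Rbb^{n_2}$ be its $j$th row. For $X\in\Rbb^{n_1\times n_2}$, each $Y_j=Z_jX$ is an $n_2\times n_2$ matrix. The sampling operator is
\begin{equation}\label{eq:operator}
\A(X)=\Big(\Phi X,\ \big([Y_j]_{il}-[Y_j]_{li}\big)_{j,\;i<l},\ (\Tr Y_j)_j\Big).
\end{equation}
It is rational, since $T$ is a square. By Lagrange's identity, the antisymmetric part and the trace together preserve the norm of a rank one matrix $Y_j$. Yet on $vv^\top$ they return the same values for every unit vector $v$. This is what hides the secret.

For a solution $W=(p,s)$, let $u^W$ have the block $T^{-1/2}E\Psi^W$ at each $\ell\in\Lab_W$, and zero blocks elsewhere. Put
\[
X_{p,s}=u^W(v^W)^\top .
\]
This matrix has rank one and unit norm, and it is $k$-joint-sparse. For $u=u^W$ we have $\phi_\sigma=T^{-1/2}\Psi^W$ for every $\sigma$, and $u_\ell=E\phi_\ell$ for every $\ell$. Hence $\Phi u^W=0$ and $Zu^W=\Psi^W$. It follows that $Y_j=f^W_j\,v^W(v^W)^\top$ and
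\[
\A(X_{p,s})=\big(0,\ 0,\ \psi(W_0)\big).
\]
We call this vector $y(p)$. It depends only on $p$, which proves part (b).

\subsubsection{Proof of the RIP}
Fix a set $\Tc$ of at most $Rk$ rows. Let $\Tc_\ell$ be its part in block $\ell$, and put $w_\ell=\|E_{\Tc_\ell}\|^2\in[0,1]$. By Lemma~\ref{lem:spread},
\begin{equation}\label{eq:weights}
\sum_\ell w_\ell\le C_1(1+nRT)\le R^2T .
\end{equation}

Let $u$ be supported on $\Tc$. As $EP_\ell E^\top$ is an orthogonal projector, $\|u_\ell-E\phi_\ell\|^2=\|u_\ell\|^2-\|\phi_\ell\|^2$. Also $\sum_\sigma\|\phi_\sigma-\bar\phi\|^2+T\|\bar\phi\|^2=\sum_\sigma\|\phi_\sigma\|^2$. Therefore
\[
\|\Phi u\|^2+\|Zu\|^2-\|u\|^2=\sum_{\substack{\ell\ne\ell'\\ \text{same query}}}\langle\phi_\ell,\phi_{\ell'}\rangle .
\]
By Lemmas~\ref{lem:binding}(a) and \ref{lem:proj}(a), each term is at most $q^{-1/2}\|\phi_\ell\|\|\phi_{\ell'}\|$ in absolute value. Moreover $\|\phi_\ell\|\le\sqrt{w_\ell}\,\|u_\ell\|$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
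\begin{equation}\label{eq:vectorRIP}
\big|\,\|\Phi u\|^2+\|Zu\|^2-\|u\|^2\big|\le q^{-1/2}R^2T\|u\|^2\le R^{-2}\|u\|^2 .
\end{equation}

Next we show that, for unit vectors $u,u'$ supported on $\Tc$, the $D_0\times D_1$ matrices $z=Zu$ and $z'=Zu'$ satisfy
\begin{equation}\label{eq:commute}
\|z^\top z'-z'^\top z\|\le12R^{-3}.
\end{equation}
Let $Z^{\Tc}$ consist of the columns of $Z$ indexed by $\Tc$. By \eqref{eq:weights} and Lemma~\ref{lem:list},
\[
Z^{\Tc}(Z^{\Tc})^\top=\frac1T\sum_\ell P_\ell E_{\Tc_\ell}^\top E_{\Tc_\ell}P_\ell\preceq\frac1T\sum_\ell w_\ell P_\ell\preceq FF^\top+3R^{-6}I,
\]
where $F$ has the columns $\Psi^W$, $W\in\mathcal W$, and $|\mathcal W|\le R^8$. So the image of the unit ball under $Z^{\Tc}$ is contained in the image of the unit ball under $[F,\ \sqrt3R^{-3}I]$. We can thus write
\[
z=z_0+z_1,\qquad z_0=\sum_{W\in\mathcal W}\gamma_Wf^W(v^W)^\top,\qquad\|\gamma\|\le1,\qquad\|z_1\|_F\le\sqrt3R^{-3},
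\]
and likewise $z'=z'_0+z'_1$ with coefficients $\gamma'$.

By \eqref{eq:public}, $\|z_0\|_F^2$ and $\|z_0'\|_F^2$ are at most $1+R^8/q\le2$. For the same reason, $z_0^\top z'_0$ is within $R^8/q$ in norm of the symmetric matrix $\sum_W\gamma_W\gamma'_Wv^W(v^W)^\top$. Hence $z^\top z'$ is within
\[
R^8/q+2\sqrt6R^{-3}+3R^{-6}\le6R^{-3}
\]
of that matrix, which proves \eqref{eq:commute}.

Now let $X$ have rank at most $R$ and row support in $\Tc$. For any square matrix $Y$ we have $\sum_{i<l}([Y]_{il}-[Y]_{li})^2=\|Y\|_F^2-\Tr(Y^2)$. So \eqref{eq:operator} gives
\begin{equation}\label{eq:energy}
\|\A(X)\|^2=\|\Phi X\|_F^2+\|ZX\|_F^2+\sum_j\big((\Tr Y_j)^2-\Tr(Y_j^2)\big).
\end{equation}
Applying \eqref{eq:vectorRIP} to each column, the first two terms sum to $\|X\|_F^2$ up to an error $R^{-2}\|X\|_F^2$.

For the last term, take a singular value decomposition $X=\sum_{i\le R}\tau_iu^{(i)}(v^{(i)})^\top$ with the $u^{(i)}$ supported on $\Tc$, and put $z^{(i)}=Zu^{(i)}$. Expanding both traces shows that the last term of \eqref{eq:energy} equals
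\[
\sum_{i,l}\tau_i\tau_l\,(v^{(i)})^\top\Big((z^{(i)})^\top z^{(l)}-(z^{(l)})^\top z^{(i)}\Big)v^{(l)} .
\]
By \eqref{eq:commute}, its absolute value is at most $12R^{-3}(\sum_i\tau_i)^2\le12R^{-2}\|X\|_F^2$. Altogether,
\begin{equation}\label{eq:final}
\delta_{R,Rk}\le13R^{-2}\le1/R .
\end{equation}
This proves part (a).

\subsubsection{Extracting the Secret}
Let $\widehat X$ be $R$-correlated with $X_{p,s}$, where $W=(p,s)$, and let $\rho_\ell$ be the Frobenius norm of block $\ell$ of $\widehat X/\|\widehat X\|_F$. The blocks of $X_{p,s}$ have norm $T^{-1/2}$ on $\Lab_W$ and vanish elsewhere. So $\sum_{\ell\in\Lab_W}\rho_\ell\ge\sqrt T/R$.

Call $\ell$ \emph{heavy} if $\rho_\ell^2\ge1/(4R^2T)$. There are at most $4R^2T$ heavy labels. The labels of $\Lab_W$ that are not heavy contribute at most $\sqrt T/(2R)$ to the sum above. By the Cauchy--Schwarz inequality, at least $T/(4R^2)\ge R$ labels of $\Lab_W$ are heavy. By Lemma~\ref{lem:generic}, some $\kappa$ of them have linearly independent vectors $a_\sigma$.

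Try every set of $\kappa$ heavy labels. For each, solve the equations $W_1a_\sigma=x$ given by their answers $o_1$, and test whether the result together with $p$ solves the system. There are $2^{O(\kappa t)}=2^{O(K)}$ sets, and one of them yields $s$. This proves part (c). The events of Lemmas~\ref{lem:generic} and \ref{lem:spread} fail with total probability less than $2^{-n}$, so Theorem~\ref{th:main} is proved. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:eth}}
We use two known results.
\begin{itemize}
\item Call a 3-CNF formula \emph{unique} if it has at most one satisfying assignment. If satisfiability of unique formulas on $\nu$ variables can be decided in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, then the randomized ETH fails \cite{CIKP}.
\item For every $\varepsilon>0$, a 3-CNF formula can be written, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as an equivalent disjunction of at most $2^{\varepsilon\nu}$ 3-CNF formulas on the same variables, each with $O_\varepsilon(\nu)$ clauses \cite{IPZ}.
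\end{itemize}

Suppose that the algorithm of the theorem exists, and choose $\lambda$ with $2/(3-2\alpha)<\lambda<1/\beta$. Apply the second result to a unique formula. Each formula of the disjunction is again unique. Replace each of its clauses by the equation stating that the sum of its literals equals $1+x+2x'$, with two new bits $x,x'$. Make all variables secret and add the equations $p=0$. This gives an unambiguous system of size $n=O_\varepsilon(\nu)$, which has a solution exactly when the formula is satisfiable.

Apply Theorem~\ref{th:main}, run the algorithm on $(\A,y(0),k)$ for its allotted time, and attempt the extraction of part (c). Accept if a solution is found. The input has length at most $2^{n^\lambda}$. Since $R_\alpha$ is nondecreasing, the promise holds whenever a solution exists, and a correct output is good enough for part (c).

We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $2/3-2^{-n}$. Each system takes time $2^{O(n^{\lambda\beta})}=2^{o(\nu)}$, so the total time is $2^{\varepsilon\nu+o(\nu)}$. As $\varepsilon$ is arbitrary, this contradicts the randomized ETH. \hfill$\blacksquare$

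\subsection{Proof of Theorem \ref{th:fixed}}
The hypotheses imply $\alpha<1/2$ and allow us to choose $\lambda$ with $2/(3-2\alpha)<\lambda<c/\beta$. For each large system of the $c$-hard family, fix an outcome of Theorem~\ref{th:main} for which (a)--(c) hold, and let $N=2^{n^\lambda}$. The signal is $X_{p,s}$, with $(p,s)$ drawn from the given distribution.

Suppose that a circuit of size $2^{n^{\lambda\beta}}$ succeeds with probability at least $2^{-n^{\lambda\beta}}$. Precede it by the computation of $y(p)$ and follow it by the extraction of part (c). The resulting circuit has size $2^{O(n^{\lambda\beta})}\le2^{n^c}$, and it computes $s$ from $p$ with probability at least $2^{-n^c}$. For large $n$ this contradicts $c$-hardness. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
In both cases we modify the operator of Theorem~\ref{th:main} in time $2^{O(K)}$ and repeat the two preceding proofs.

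(a) Let $R_0$ be the constant. Replace $\A$ and $y(p)$ by $\Xi\A$ and $\Xi y(p)$, where $\Xi$ has $m$ rows of independent entries $\pm1/\sqrt m$ and $m$ is a square. Fix $0<\eta<1$ and a matrix $X$ of rank at most $R_0$ that is $R_0k$-joint-sparse. For large $n$, \eqref{eq:final} and the concentration of $\|\Xi x\|^2$ for a fixed vector $x$ give
\[
\Pr\Big(\big|\,\|\Xi\A(X)\|^2-\|X\|_F^2\big|>\eta\|X\|_F^2\Big)\le2e^{-c_\eta m}.
\]
The covering argument of \cite[Theorem 2.3]{CP}, with the union bound over supports of \cite[Theorem 1]{GV}, uses this inequality only for such matrices $X$. It gives $\delta_{R_0,R_0k}\le1/R_0$ with probability $1-e^{-\Omega(m)}$, for some $m\le C_{R_0}(k\log(n_1/k)+k+n_2)$. An $R_0$-correlated estimate is $R$-correlated, so the extraction is unchanged.

(b) For $X\in\Rbb^{n_1\times n_1}$ define
\[
\A'(X)=\Big(X\Phi^\top,\ \big(\A(XZ_j^\top)\big)_j\Big).
\]
Let $X$ have rank at most $R$, at most $Rk$ nonzero rows and at most $Rk$ nonzero columns. Apply \eqref{eq:final} to each $XZ_j^\top$, and then \eqref{eq:vectorRIP} to each row of $X$. This shows that $\A'$ has RIP constant at most $15R^{-2}\le1/R$ on such matrices.

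For $X=u^W(u^W)^\top$ we have $X\Phi^\top=0$ and $XZ_j^\top=f^W_jX_{p,s}$. So $\A'(X)=(0,\,(f^W_jy(p))_j)$, which depends only on $p$. The row blocks of $X$ have the same norms as those of $X_{p,s}$, so the extraction is again unchanged. \hfill$\blacksquare$

\section{Conclusion}
The RIP makes recovery efficient for low-rank matrices and for joint-sparse matrices. We showed that, under the randomized ETH, it does not do so for their intersection. Given sufficiently strong injective one-way functions, the failure persists for fixed operators, typical signals and decoders with unlimited preprocessing. For constant $R$, both statements hold at the sampling rate \eqref{eq:bound}. Under these assumptions, the guarantee proposed in \cite{GV} cannot be restored by changing the regularizer, the algorithm or the constants.

Our lower bounds are quasi-polynomial, and our RIP constants are not polynomially small. We do not know whether either feature can be improved under a worst-case assumption. The method also says nothing about Gaussian or distributed sampling operators, for which an efficient decoder could use more than the RIP.

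\end{document}
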